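# How much follow-up does adaptation need? Sequential estimation of the slope density in linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear mixed model with known noise density, the density of the random slope can be estimated at the rate of direct observations if the $N$ individuals are followed for long enough. How long depends on its unknown Sobolev regularity $b$. We ask whether a study can find its own length. We construct a two-cohort strategy which, for every known noise density, satisfies an $\mathbb L^2$ oracle inequality and uses $O(J_b)$ visits per individual on average, where $J_b=N^{2/(3(2b+1))}$, for all $b>0$ at once. For noise with finite Fisher information, this order is optimal even when $b$ is known. The strategy combines staggered entry with outcome-dependent drop-out, and both are needed. Suppose that the optimal rate is required for all $b\ge b_0$. If each individual's follow-up is fixed at entry, the least cost has order $J_b+J_{b_0}^{1/4}$, for noise with finite Fisher information. If everybody enters together, it has order $J_b+J_{b_0}(\log N)^{-1/3}$, for Gaussian noise.

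**Keywords.** Adaptive estimation, deconvolution, early stopping, linear mixed models, sequential design.

## 1 Introduction

We consider $N$ individuals measured at regular visits. At visit $j=0,1,\dots$, counted from its entry in the study, individual $k$ yields

$$Y_{k,j}=\alpha_k+\beta_k\,j\Delta+\epsilon_{k,j}. \tag{1}$$

The step $\Delta>0$ is fixed and the pairs $(\alpha_k,\beta_k)$ are i.i.d. The errors are i.i.d. with density $f_\epsilon$ and are independent of these pairs. We want to estimate the density $f$ of the slopes.

With a fixed number of visits this is a deconvolution problem, with correspondingly slow rates (Comte and Samson, 2012). Dion (2014) tied the spectral cut-off to the observation time: her estimator with cut-off $m\Delta$ uses visits $0$ and $m$. She selects $m$ by the method of Goldenshluger and Lepski (2011). This gives the direct rate $N^{-2b/(2b+1)}$ at regularity $b$, provided that the index $J$ of the last visit satisfies $J\gtrsim N^{1/(2b+1)}$.

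Her selected index is thus a date, and later visits serve only to select it. It is not a stopping time, however. The estimator adapts to $b$, but the study must be planned for the roughest density envisaged. Can the length of follow-up adapt as well?

We measure the cost of a study by the expected number of visits per individual, which amounts to person-time. A slope is estimated from $t$ visits with error of order $t^{-3/2}$, so the benchmark for known $b$ is

$$J_b=N^{\frac{2}{3(2b+1)}}.$$

Let $0<b_0\le b$, and require the direct rate on Sobolev balls of both regularities. For known noise, we determine the order of the least possible cost on the smoother ball.

| Strategies allowed | Least cost | Noise |
|---|---|---|
| All individuals enter together; any drop-out rule | $J_b+J_{b_0}(\log N)^{-1/3}$ | Gaussian |
| Individuals enter one by one; follow-up fixed at entry | $J_b+J_{b_0}^{1/4}$ | finite Fisher information |
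| All sequential strategies | $J_b$ | finite Fisher information |

Under these assumptions, stopping a single cohort early saves only a logarithmic factor. Pilot studies of prescribed lengths make adaptation free exactly when $b\le 4b_0+3/2$. Our main result is the last line: adaptation is free over the whole range $b>0$, and two cohorts suffice. The upper bound holds for every known noise density and comes from a non-asymptotic oracle inequality.

The difficulty is that fine structure in $f$ must be ruled out without following many individuals for long enough to see it. Our first cohort does this by keeping an individual only while its slope cannot be distinguished from that of a partner designated in advance.

Section 2 contains the strategies and the results. Section 3 compares them with earlier work, and Section 4 discusses their limits. All proofs are in Section 5.

## 2 Construction of the strategies, risk bounds and adaptive results

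We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $\star$ for convolution, and $h^*(u)=\int e^{iux}h(x)dx$. The function $f_m$ is defined by $f_m^*=f^*\mathbf 1_{[-m,m]}$. Throughout, $N\ge8$ and we assume:

**(A1)** $f\in\mathbb L^2(\mathbb R)$.

**(A2)** $f_\epsilon$ is known.

The lower bounds also use:

**(A3)** $f_\epsilon$ is absolutely continuous and $I_\epsilon=\int (f_\epsilon')^2/f_\epsilon<\infty$.

### 2.1 Strategies and their cost

At each step, a *strategy* either picks an individual and records its next measurement, or stops and returns an estimator $\hat f$. Its decisions depend on the data already recorded and on an independent random seed. It stops almost surely. If $T_k\ge0$ is the number of visits of individual $k$, the cost is

$$\mathcal C(f)=\frac1N\,\mathbb E\sum_{k=1}^N T_k .$$

Two subclasses are of practical interest.

- In a *closed cohort*, no measurement of index $j$ is taken after a measurement of larger index. Everybody enters together, and individuals may be dropped according to any rule.
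- With *prescribed follow-up*, $T_k$ is a function of the seed and of the records of individuals $1,\dots,k-1$.

Let $\mathcal A_b(L)$ be the set of densities with $\int|f^*(u)|^2(1+u^2)^b\,du\le L$. A sequence of strategies is *rate-optimal* on $\mathcal A_b(L)$ if

$$\sup_{f\in\mathcal A_b(L)}\mathbb E\|\hat f-f\|^2=O\big(N^{-2b/(2b+1)}\big).$$

Our upper bounds hold for any joint law of $(\alpha_k,\beta_k)$. Our lower bounds already hold when $\alpha_k$ is independent of $\beta_k$ and has any given law.

For $2\le M\le N$, the oracle risk is

$$\mathcal R_M(f)=\min_{1\le \mu\le M}\Big\{\|f-f_\mu\|^2+\frac \mu N\Big\}.$$

It is $O(N^{-2b/(2b+1)})$ on $\mathcal A_b(L)$ when $M\ge N^{1/(2b+1)}$.

### 2.2 From a pilot study to an estimator

To avoid moment assumptions, we use the median slope of Theil (1950). For odd $s$, the first $2s$ visits give

$$Z_k^{(s)}=\operatorname*{median}_{0\le j<s}\frac{Y_{k,j+s}-Y_{k,j}}{s\Delta}=\beta_k+W_k^{(s)}.$$

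The error $W_k^{(s)}$ is symmetric and independent of $\beta_k$, and its characteristic function $\varphi_s$ is known.

Choose an integer $R\ge1$ with $\mathbb P(|\epsilon_{1,0}|<R\Delta)\ge1/2$, and put $a=1/(24R)$. Let $s(r,y)$ be the least odd integer not smaller than $a^{-2}(y+y^{1/3}r^{2/3})$.

**Lemma 1.** *Let $r,y,m\ge1$ and let $s$ be odd. If $s\ge s(r,y)$, then $\mathbb P(|W_k^{(s)}|>1/r)\le e^{-y}$. If $s\ge s(8m,3)$, then $\varphi_s\ge1/2$ on $[-4m,4m]$.*

Let $\mathcal M=\{2,4,8,\dots\}\cap[2,M]$ and $\theta_m=\|f_{2m}-f_m\|^2$. A *pilot* uses the individuals $k\le N/2$ to produce flags $\chi_m\in\{0,1\}$, $m\in\mathcal M$, meant to indicate whether $\theta_m$ exceeds $m/N$. For $K\ge1$, we call it *$K$-accurate at $f$* if

$$\sum_{m\in\mathcal M}\Big\{\theta_m\,\mathbb P(\chi_m=0)+\frac mN\,\mathbb P(\chi_m=1)\Big\}\le K\,\mathcal R_M(f). \tag{2}$$

Given the flags, set

$$\hat m=2\max\big(\{1\}\cup\{m:\chi_m=1\}\big),\qquad \hat s=s(8\hat m,3).$$

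The remaining $N'=\lceil N/2\rceil$ individuals are followed for $2\hat s$ visits, and

$$\hat f(x)=\frac1{2\pi}\int_{-\hat m}^{\hat m}e^{-iux}\,\frac1{N'}\sum_{k>N/2}\frac{e^{iuZ_k^{(\hat s)}}}{\varphi_{\hat s}(u)}\,du. \tag{3}$$

**Proposition 2.** *If the pilot is $K$-accurate at $f$, then, with a numerical constant $C$,*

$$\mathbb E\|\hat f-f\|^2\le14K\,\mathcal R_M(f),\qquad \mathbb E\,\hat s\le Ca^{-2}\big(KN\mathcal R_M(f)\big)^{2/3}.$$

It remains to find an accurate pilot that is cheap.

### 2.3 A pilot with sentinels and its oracle bounds

Take $M=N$, $n=\lfloor N/4\rfloor$ and $\ell=\lceil4\log N\rceil$.

**Kernels.** Fix a real even function $\psi_0$ with $|\psi_0(x)|\le\frac14e^{-\sqrt{|x|}}$, such that $\psi_0^*$ vanishes outside $\{1/2\le|u|\le4\}$ and is a positive constant on $\{1\le|u|\le2\}$. Such functions are classical (Ingham, 1934). For instance, take for $\psi_0^*$ a small multiple of the indicator of $\{3/4\le|u|\le9/4\}$, convolved with the law of $\frac1{12}\sum_{j\ge1}j^{-3/2}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. Put

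$$\psi=\psi_0\mathbf 1_{[-\ell^2,\ell^2]},\qquad w(x)=c_Ne^{-\sqrt{|x|}}\,\mathbf 1_{[-\ell^2,\ell^2]}(x),$$

where $c_N\in[1/4,1]$ makes $w$ a density. Then $|\psi|\le w\le1$.

**Partners.** The pilot is a closed cohort of $n$ *sentinels* $i=1,\dots,n$ and $n$ *ordinary* individuals $k=1,\dots,n$. Primes refer to sentinels. Sentinel $i$ and ordinary individual $k$ are *partners* if

$$ik\le n\ell^2 .$$

Thus the partners of sentinel $i$ are the $k\le n_i:=\min(n,\lfloor n\ell^2/i\rfloor)$.

**Drop-out.** Level $m\in\mathcal M$ is reached after $2s_m$ visits, where $s_m=s(8m,\ell)$. Let $Z_{k,m}$ and $Z'_{i,m}$ be the median slopes at that time. Everybody is present at level 2. A member of either group present at level $m$ is kept until level $2m\in\mathcal M$ if and only if it has a partner present at level $m$ with

$$|Z_{k,m}-Z'_{i,m}|\le3\ell^2/m. \tag{4}$$

**Flags.** Draw $\xi_1,\dots,\xi_n$ independently with density $w$. For a sentinel present at level $m$, put $x_{i,m}=Z'_{i,m}+\xi_i/m$ and

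$$A_{i,m}=\sum_{k\le n_i}\psi\big(m(x_{i,m}-Z_{k,m})\big),\qquad B_{i,m}=\sum_{k\le n_i}w\big(m(x_{i,m}-Z_{k,m})\big), \tag{5}$$

where the sums run over the partners present. With the convention $0/0=0$, this sentinel raises an *alarm* if

$$A_{i,m}^2/B_{i,m}\ge52\min(i,\ell^2)/\ell .$$

We set $\chi_m=1$ if there are at least $52\ell$ alarms at level $m$.

The idea is that $N\theta_m/m$ behaves like the mean of a local signal-to-noise ratio, evaluated at the position of a random sentinel. Weak, widespread roughness is found by the first sentinels, which have many partners. Strong, localized roughness is hit only by later sentinels, but then few partners are enough to detect it.

**Theorem 3.** *Assume (A1) and (A2). The sentinel pilot followed by the estimator (3) satisfies, for every $N\ge8$,*

$$\mathbb E\|\hat f-f\|^2\le C\,\mathcal R_N(f),$$

$$\mathcal C(f)\le Ca^{-2}\Big\{\big(N\mathcal R_N(f)\big)^{2/3}+(1+\|f\|^{4/3})\log^3N\Big\},$$

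*where $C$ is a numerical constant.*

The risk bound has no remainder term and does not depend on the noise. Since $\|f\|^2\le L/(2\pi)$ on $\mathcal A_b(L)$, we obtain the following consequence.

**Corollary 4.** *Under (A2), for all $b,L>0$, this single strategy is rate-optimal on $\mathcal A_b(L)$ and satisfies $\sup_{\mathcal A_b(L)}\mathcal C(f)=O(J_b)$.*

### 2.4 Restricted strategies and lower bounds

**Theorem 5.** *Assume (A2) and let $b_0>0$. In each case below, one sequence of strategies is rate-optimal on $\mathcal A_b(L)$ for all $b\ge b_0$ and $L>0$, and has the stated cost uniformly on $\mathcal A_b(L)$.*

*(i) With prescribed follow-up, the cost is $O(J_b+J_{b_0}^{1/4})$.*

*(ii) With a closed cohort and Gaussian noise, the cost is $O(J_b+J_{b_0}(\log N)^{-1/3})$.*

The corresponding pilots are given in Section 5.6. The next theorem supplies the matching lower bounds.

**Theorem 6.** *Assume (A2) and (A3), and let $0<b_0\le b$ and $L>0$. There is a Cauchy density $g\in\mathcal A_b(L)$ such that, for any sequence of strategies, the following hold for some $c>0$ and all large $N$.*

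*(i) If the sequence is rate-optimal on $\mathcal A_b(L)$, then $\sup_{\mathcal A_b(L)}\mathcal C(f)\ge cJ_b$.*

*(ii) If it has prescribed follow-up and is rate-optimal on $\mathcal A_{b_0}(L)$, then $\mathcal C(g)\ge cJ_{b_0}^{1/4}$.*

*(iii) If the noise is Gaussian and the sequence consists of closed cohorts and is rate-optimal on $\mathcal A_{b_0}(L)$, then $\mathcal C(g)\ge cJ_{b_0}(\log N)^{-1/3}$.*

Corollary 4 and Theorems 5 and 6 together give the table of the introduction.

## 3 Comparisons with previous results

The oracle inequalities of Dion (2014, Theorems 3 and 7) range over the cut-offs $m\Delta$ with $m\le N\wedge J$. To cover all $b\ge b_0$, they require a follow-up of order $N^{1/(2b_0+1)}$. Using the intermediate visits reduces this to $J_{b_0}$, which is an elementary improvement. Our contribution is to replace $b_0$ by the true regularity, and to determine which of the three kinds of design can do so.

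For example, take $b_0=1/2$, $b=4$ and Gaussian noise. Dion's condition asks for a follow-up of order $N^{1/2}$. The three optimal costs are $N^{1/3}(\log N)^{-1/3}$, $N^{1/12}$ and $N^{2/27}$. Her second estimator uses only two measurements, but needs the same length of follow-up. Our lower bounds cover such designs if each individual is charged up to its last visit.

The closest question we know of is that of Blanchard, Hoffmann and Reiß (2018). They ask whether a spectral cut-off can be selected without computing the higher frequencies, and show that this is possible only over a limited range of regularities. Szabó and van Zanten (2020) and Cai and Wei (2022) study the cost of adaptation in communicated bits. In these Gaussian models the data are already collected, and there is no choice of whom to keep observing.

Several works allocate repeated measurements in order to learn a population law. Wang et al. (2022) use sequential elimination to estimate quantiles and trimmed means. Liu (2027) finds the optimal allocation for Wasserstein loss, where sequential sampling does not improve the rate. Liu also reports a result of Dewasurendra (2026) on the number of batches needed to test a population of coins. Lee and Kennedy (2026) treat smooth binomial mixtures with given numbers of trials. To our knowledge, whether the amount of observation can adapt to the regularity of the mixing density has not been studied.

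Several of our tools come from elsewhere. Giving the $i$-th probe an effort proportional to $1/i$ is a form of precision sampling (Andoni, Krauthgamer and Onak, 2011). The gain from testing a distribution on small sets is known from conditional sampling (Canonne, Ron and Servedio, 2015); here that access has to be paid for in visits. Theorem 5 uses standard estimators of quadratic functionals (Laurent, 1996). Theorem 6 combines Assouad's method for sequential designs, as in Arias-Castro, Candès and Davenport (2013), with the mixture method of Ingster and Suslina (2003).

## 4 Concluding remarks

The saving is in person-time, and calendar time cannot be saved to the same extent. With Gaussian noise, every strategy that is rate-optimal on $\mathcal A_{b_0}(L)$ follows somebody for at least $cJ_{b_0}(\log N)^{-1/3}$ visits with probability at least $1/4$ under $g$, for large $N$. This is shown at the end of Section 5.7.

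The constants of the sentinel pilot were chosen for the proofs, and we make no claim about moderate sample sizes. We do not know whether the term $\log^3N$ in Theorem 3 can be removed; it is negligible compared with every $J_b$. The logarithmic factor for closed cohorts is established for Gaussian noise only.

## 5 Proofs

In Sections 5.2–5.5, $c$ and $C$ denote positive numerical constants.

### 5.1 Concentration inequalities

Bernstein's inequality states that a sum $X$ of independent centered variables, bounded by $U$ and with total variance at most $V$, satisfies

$$\mathbb P\big(|X|>\sqrt{2Vy}+Uy/3\big)\le2e^{-y}. \tag{6}$$

We also use Talagrand's inequality in a form that follows from Bousquet (2002). Let $Z_1,\dots,Z_n$ be i.i.d. and $X=\sup_\gamma\sum_k\gamma(Z_k)$. The supremum is over a countable symmetric class of centered functions, bounded by $U$ and with variance at most $v$. Then

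$$\mathbb P\big(X>2\mathbb EX+\sqrt{2nvy}+4Uy/3\big)\le e^{-y}. \tag{7}$$

### 5.2 Proof of Lemma 1

Let $0<x\le1$. Cover $[-R\Delta,R\Delta)$ by at most $3R/x$ disjoint intervals of length $x\Delta$. By the Cauchy–Schwarz inequality, two independent errors $\epsilon,\epsilon'$ fall in the same interval with probability at least $x/(12R)$. By symmetry, $\mathbb P(\epsilon-\epsilon'>x\Delta)\le1/2-ax$. Hoeffding's inequality then gives

$$\mathbb P(|W_k^{(s)}|>x/s)\le2e^{-2a^2sx^2}.$$

For $x=\min(1,s/r)$ and $s\ge s(r,y)$, the right side is at most $2e^{-2y}\le e^{-y}$.

Taking $r=8m$ and $y=3$, we get $\varphi_s(u)\ge(1-e^{-3})\cos(1/2)-e^{-3}>1/2$ for $|u|\le4m$. $\square$

### 5.3 Proof of Proposition 2

We first record two facts. Let $\tilde\theta_m=\|f_{4m}-f_{m/2}\|^2\ge\theta_m$. Then

$$\sum_{m\in\mathcal M}\min(\tilde\theta_m,m/N)\le4\mathcal R_M(f),\qquad \max(1,\|f\|^2)\le N\mathcal R_M(f). \tag{8}$$

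Indeed, let $\mu$ attain $\mathcal R_M(f)$. The levels $m<2\mu$ contribute at most $4\mu/N$ to the sum, and the others at most $3\|f-f_\mu\|^2$. The second bound follows from $\mu\ge1$ and $\|f_\mu\|^2\le\mu/\pi$.

Since $\hat m\le2+2\sum_m m\chi_m$, (2) and (8) give $\mathbb E\hat m\le4KN\mathcal R_M(f)$. The bound on $\mathbb E\hat s$ follows by Jensen's inequality.

Conditionally on the pilot, $\hat f$ has mean $f_{\hat m}$. By Lemma 1, its integrated variance is at most $4\hat m/(\pi N')\le3\hat m/N$. No level $m\ge\hat m$ is flagged, so

$$\|f-f_{\hat m}\|^2\le\sum_{m\in\mathcal M}\theta_m(1-\chi_m)+\|f-f_M\|^2 .$$

The risk is therefore at most $(12K+K+1)\mathcal R_M(f)$. $\square$

### 5.4 Proof of Theorem 3

We regard all the $Z_{k,m}$ and $Z'_{i,m}$ as defined, whether or not they are observed.

*Cost of the pilot.* The density of $\beta_k-\beta_i'$ is bounded by $\|f\|^2$, and this difference is independent of the errors. So (4) holds with probability at most $6\ell^2\|f\|^2/m$.

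A member of rank $k$, in either group, has at most $n\ell^2/k$ partners. It is thus kept beyond level $m$ with probability at most $\min(1,\mu_k/m)$, where $\mu_k=6n\ell^4\|f\|^2/k$. Its expected number of visits is at most

$$Ca^{-2}\Big\{\ell+\ell^{1/3}\sum_{m\in\mathcal M}m^{2/3}\min(1,\mu_k/m)\Big\}\le Ca^{-2}\big(\ell+\ell^{1/3}\mu_k^{2/3}\big).$$

As $\sum_{k\le n}k^{-2/3}\le3n^{1/3}$, the pilot contributes at most $Ca^{-2}(\ell+\ell^3\|f\|^{4/3})$ to $\mathcal C(f)$. By Proposition 2, it remains to prove (2) with a numerical $K$.

*Effect of the drop-out.* Let $\chi_m^\circ$ be the flag obtained if nobody is dropped. Let $\Omega$ be the event that, for every $m\in\mathcal M$, all $2n$ median slopes of level $m$ are within $1/m$ of the true slopes. By Lemma 1, $\mathbb P(\Omega^c)\le2n|\mathcal M|e^{-\ell}\le N^{-2}$.

A pair of partners can contribute a nonzero term to (5) only if $|Z_{k,m}-Z'_{i,m}|\le2\ell^2/m$. On $\Omega$, this implies that at every level $m'\le m$,

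$$|Z_{k,m'}-Z'_{i,m'}|\le(2\ell^2+4)/m'\le3\ell^2/m' .$$

By induction on the level, both partners are present at level $m$. Hence $\chi_m=\chi_m^\circ$ for all $m$ on $\Omega$.

*Accuracy.* Let $q_m$ be the density of $Z_{1,m}$, so that $q_m^*=f^*\varphi_{s_m}$. Define

$$\Lambda_m=\frac n{2\pi m}\int|\psi^*(u/m)|^2\,|q_m^*(u)|^2\,du .$$

We have $\|\psi^*-\psi_0^*\|_\infty\le\|\psi-\psi_0\|_1\le(1+\ell)e^{-\ell}\le1/N$. The properties of $\psi_0^*$ and Lemma 1 therefore give

$$\theta_m\le C\Big(\frac{m\Lambda_m}N+\frac{\|f\|^2}{N^2}\Big),\qquad \frac{m\Lambda_m}N\le2\tilde\theta_m+\frac{2\|f\|^2}{N^2}. \tag{9}$$

**Lemma 7.** *If $\Lambda_m\le1$, then $\mathbb P(\chi_m^\circ=1)\le e^{-\sqrt m/(4\|f\|)}+CN^{-2}$. If $\Lambda_m>1$, then $\mathbb P(\chi_m^\circ=0)\le C/\Lambda_m+CN^{-2}$.*

The same bounds hold for $\chi_m$, since $\mathbb P(\Omega^c)\le N^{-2}$. Combining them with (9), we obtain in both cases

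$$\theta_m\mathbb P(\chi_m=0)+\frac mN\mathbb P(\chi_m=1)\le C\min\Big(\tilde\theta_m,\frac mN\Big)+\frac mN\,e^{-\sqrt m/(4\|f\|)}+C\,\frac{1+\|f\|^2}{N^2}.$$

The sum of $me^{-\sqrt m/(4\|f\|)}$ over dyadic $m$ is at most $C\|f\|^2$. Summing over $\mathcal M$ and using (8) proves (2). $\square$

### 5.5 Proof of Lemma 7

Fix $m$ and omit it from the subscripts. Nobody is dropped in this proof. Put

$$\bar A(x)=\mathbb E\,\psi(m(x-Z_1)),\qquad \bar B(x)=\mathbb E\,w(m(x-Z_1)).$$

Then $|\bar A|\le\bar B$. The probes $x_i$ are i.i.d. with density $m\bar B$ and are independent of the $Z_k$. On $\{\bar B>0\}$, define $S=n\bar A^2/\bar B$ and

$$D(x)=\frac{\big(\sum_{k\le n}\psi(m(x-Z_k))-n\bar A(x)\big)^2+\big(\sum_{k\le n}w(m(x-Z_k))-n\bar B(x)\big)^2}{n\bar B(x)}.$$

Let $G_k=\sqrt m\,(\psi,w)(m(\cdot-Z_k))$. This is an element of $\mathbb L^2(\mathbb R;\mathbb R^2)$ of norm at most $\sqrt2$. Put $\Xi=n^{-1/2}\|\sum_{k\le n}(G_k-\mathbb EG_k)\|$. By Plancherel's formula and the definitions,

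$$\int S\,m\bar B=nm\|\bar A\|^2=\Lambda,\qquad \int D\,m\bar B\le\Xi^2. \tag{10}$$

*Step 1: bounds on $\Xi$.* We have $\mathbb E\Xi\le\sqrt2$. For a unit vector $h$, write $\langle h,G_k\rangle=\gamma_h(Z_k)$. Then $\|\gamma_h\|_\infty\le\sqrt2$, and Young's inequality gives $\|\gamma_h\|\le\sqrt{2/m}$. Since $\mathbb E\gamma_h(Z_1)^2\le\|q\|\,\|\gamma_h\|_\infty\|\gamma_h\|$ and $\|q\|\le\|f\|$, we have

$$\mathbb E\gamma_h(Z_1)^2\le v:=2\min(1,\|f\|/\sqrt m).$$

By (7), $\mathbb P(\Xi>2\sqrt2+\sqrt{2vy}+4y/\sqrt n)\le e^{-y}$. Consequently

$$\mathbb E\,\Xi^4\le C,\qquad \mathbb P(\Xi>5)\le e^{-\sqrt m/(4\|f\|)}+e^{-\sqrt n/4}. \tag{11}$$

*Step 2: an elementary inequality.* Suppose that $|A|\le B$, $|A_0|\le B_0$ and $B_0>0$. Put

$$Q=\frac{A^2}B,\qquad Q_0=\frac{A_0^2}{B_0},\qquad E=\frac{(A-A_0)^2+(B-B_0)^2}{B_0}.$$

Then

$$Q\le4Q_0+4E,\qquad Q_0\le4Q+8E. \tag{12}$$

For the first bound, if $B\ge B_0/2$ then $Q\le2A^2/B_0\le4Q_0+4E$. Otherwise $Q\le B\le B_0/2\le2E$.

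For the second, start from $Q_0\le2A^2/B_0+2(A-A_0)^2/B_0$. If $B\le2B_0$, then $A^2/B_0\le2Q$. Otherwise $A^2\le B^2\le4(B-B_0)^2$.

*Step 3: which sentinels raise an alarm.* We apply (12) to the sums (5), with $A_0=n_i\bar A(x_i)$ and $B_0=n_i\bar B(x_i)$. Then $Q_0=(n_i/n)S(x_i)$.

If $i\le\ell^2$, then $n_i=n$ and $E=D(x_i)$. An alarm implies $S(x_i)+D(x_i)\ge i/\ell$. Conversely, $S(x_i)\ge608i/\ell$ and $D(x_i)<i/\ell$ together imply an alarm.

Now let $i>\ell^2$, so that $\ell^2/(2i)\le n_i/n\le\ell^2/i$. Apply (6) conditionally on $x_i$, using $\psi^2\le w^2\le w$. With probability at least $1-4e^{-\ell}$, both $|A-A_0|$ and $|B-B_0|$ are at most $\sqrt{2B_0\ell}+\ell$. If $B_0\ge\ell$, this gives $E\le12\ell$. If $B_0<\ell$, it gives $Q\le B\le4\ell$, while $Q_0\le\ell$. In both cases

$$Q\le4Q_0+48\ell,\qquad Q_0\le4Q+96\ell .$$

So an alarm implies $S(x_i)\ge i/\ell$, and $S(x_i)\ge608i/\ell$ implies an alarm.

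For a function $h\ge0$, let $\mathcal N(h)=\#\{i\le n:h(x_i)\ge i/\ell\}$. We have shown that, outside an event of probability at most $4ne^{-\ell}$, the number $H$ of alarms satisfies

$$\mathcal N(S/608)-\mathcal N(D)\le H\le\mathcal N(S+D). \tag{13}$$

*Step 4: counting.* Given the $Z_k$, each count in (13) is a sum of independent Bernoulli variables, with mean

$$\mu(h)=\int\min(n,\lfloor\ell h\rfloor)\,m\bar B\le\ell\int h\,m\bar B .$$

By (6), $|\mathcal N(h)-\mu(h)|\le\mu(h)/2+2\ell$ with probability at least $1-2e^{-\ell}$. By (10) and (13), outside an event of probability at most $CN^{-2}$,

$$\tfrac12\mu(S/608)-\tfrac32\ell\,\Xi^2-4\ell\le H\le\tfrac32\ell(\Lambda+\Xi^2)+2\ell. \tag{14}$$

If $\Lambda\le1$ and $\Xi\le5$, the right side is at most $41\ell$. The first claim thus follows from (11).

Let $\Lambda>1$. The function $\tilde A=q\star\psi_0(m\,\cdot)$ has spectrum in $[-4m,4m]$, so $\|\tilde A\|_\infty\le2\sqrt m\|\tilde A\|$. Both $\|\psi-\psi_0\|_\infty$ and $\|\psi-\psi_0\|$ are at most $1/N$. Hence

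$$\|\bar A\|_\infty\le2\sqrt m\|\bar A\|+3/N,\qquad\text{and so}\qquad S\le n|\bar A|\le3\sqrt{n\Lambda}.$$

Using $\sqrt n\ge c\ell$, we deduce that

$$\mu(S/608)\ge\Lambda\min\Big(\frac13\sqrt{\frac n\Lambda},\frac\ell{608}\Big)-1\ge c\ell\sqrt\Lambda-1 .$$

When (14) holds, $H<52\ell$ therefore forces $\sqrt\Lambda\le C(1+\Xi^2)$. By (11) and Markov's inequality, this has probability at most $C/\Lambda$. $\square$

### 5.6 Proof of Theorem 5

From now on, constants may depend on $b_0,b,L,\Delta$ and $f_\epsilon$, and $N$ is large. Take $M=N^{1/(2b_0+1)}$ and write $\tau=m/N$.

*A test at level $m$.* Let $Z_1,\dots,Z_p$, $p\ge2$, be independent copies of $\beta+W$, with density $q$. Assume that $W$ is independent of $\beta$, and that its characteristic function $\varphi$ is known, real, and satisfies $\varphi^2\ge\lambda$ on $[-2m,2m]$. Set

$$\mathcal K(x)=\frac1{2\pi}\int_{m\le|u|\le2m}\frac{e^{iux}}{\varphi(u)^2}\,du,\qquad \hat\theta=\frac1{p(p-1)}\sum_{k\ne k'}\mathcal K(Z_k-Z_{k'}).$$

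Then $\mathbb E\hat\theta=\theta_m$. We have $\|\mathcal K\star q\|^2\le\theta_m/\lambda$ and $\|\mathcal K\star q\|_\infty\le\sqrt m\,\|\mathcal K\star q\|$. Also, the density of $Z_1-Z_2$ is at most $\|f\|^2$. With $\kappa=\lambda p\sqrt m/N$, the variance formula for U-statistics gives

$$\operatorname{Var}\hat\theta\le\frac4p\,\mathbb E(\mathcal K\star q)(Z_1)^2+\frac4{p^2}\,\mathbb E\mathcal K(Z_1-Z_2)^2\le\frac{4\|f\|\theta_m\tau}\kappa+\frac{4\|f\|^2\tau^2}{\kappa^2}.$$

Call the test positive if $\hat\theta>\tau$. Chebyshev's inequality, together with the trivial bound 1, yields

$$\mathbb P(\text{positive})\le\frac C\kappa\ \text{ if }\theta_m\le\frac\tau2,\qquad \theta_m\,\mathbb P(\text{negative})\le\frac{C\tau}\kappa\ \text{ if }\theta_m\ge2\tau. \tag{15}$$

Both pilots below will satisfy

$$\mathbb P(\chi_m=1)\le Cm^{-2}\ \text{ if }\theta_m\le\frac\tau2,\qquad \theta_m\,\mathbb P(\chi_m=0)\le C\tau\ \text{ if }\theta_m\ge2\tau. \tag{16}$$

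By (8), this implies (2). Proposition 2 then gives rate-optimality, and a cost $O(J_b)$ for the final stage.

*Proof of (i).* At level $m$, run stages $r=0,\dots,\lfloor\frac14\log_2m\rfloor$, and stop at the first negative test. Stage $r$ uses the median slopes of $\lfloor2^rN/(24\sqrt m)\rfloor$ new individuals, each followed for $2s(8m,3)$ visits. Set $\chi_m=1$ if all stages are positive. The pilot uses at most $(N/12)\sum_m m^{-1/4}\le N/2$ individuals, and every follow-up is prescribed.

Here $\lambda=1/4$, so $\kappa\ge c2^r$ at stage $r$. A union bound in (15) gives the second part of (16). If $\theta_m\le\tau/2$, the first $r$ stages are all positive with probability at most

$$C^r2^{-r(r-1)/2}\le C'2^{-8r}.$$

This gives the first part of (16). It also shows that such a level contributes at most $Cm^{-1/2}m^{2/3}$ to the cost. These contributions sum to $O(M^{1/6})=O(J_{b_0}^{1/4})$.

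Any other level satisfies $m\le8N\mathcal R_M(f)$ by (8), and contributes at most $Cm^{2/3}$. These contributions sum to $O(J_b)$.

*Proof of (ii).* After $t$ visits, the least-squares slope has a centered Gaussian error with variance $\sigma_t^2\asymp t^{-3}$. Follow everybody until the first $t_0\ge2$ with $\sigma_{t_0}^2\le(\log M)/(16M^2)$. Then $t_0\asymp J_{b_0}(\log N)^{-1/3}$.

As $m^2/\log m$ increases on $[2,\infty)$, we have $e^{-4\sigma_{t_0}^2m^2}\ge m^{-1/4}$ for $m\in\mathcal M$. We may therefore take $\lambda=m^{-1/4}$.

Apply the test to eight disjoint groups of $\lfloor N/16\rfloor$ individuals from the first half, and set $\chi_m=1$ if all eight tests are positive. Since $\kappa\ge cm^{1/4}$, (15) implies (16). The first half is then dropped, and the second half is followed up to $\max(t_0,2\hat s)$ visits. This is a closed cohort of cost at most $t_0+O(J_b)$. $\square$

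### 5.7 Proof of Theorem 6

Independent intercepts can be generated from the seed, so we take $\alpha_k=0$. Choose a centered Cauchy density $g$ with scale so large that $g\in\mathcal A_b(L/4)$. Let $b'=b$ for (i), and $b'=b_0$ for (ii) and (iii).

*The hypotheses.* Let $\phi$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates, and $\phi^*$ is supported in $\{2\le|u|\le9\}$. It therefore has a Schwartz primitive $\Phi$.

For an integer $d\ge1$ and $v\in\mathbb R^d$, put $\phi_j(x)=\phi(dx-j)$ and $h_v=\sum_{j=1}^dv_j\phi_j$. Uniformly in $d$ and $x$,

$$\sum_{j=1}^d\big(|\phi(dx-j)|+|\Phi(dx-j)|\big)\le Cg(x). \tag{17}$$

Indeed, the sum is bounded, and $|dx-j|\ge d|x|/2$ when $|x|\ge2$.

For $\omega\in\{-1,1\}^d$, set

$$g_\omega=g+\eta h_\omega,\qquad \eta=c_0d^{-b'}.$$

We have $\int h_\omega=0$ and $\|h_\omega\|=1$, and the spectrum of $h_\omega$ lies in $\{2d\le|u|\le9d\}$. For small $c_0$, each $g_\omega$ is thus a density in $\mathcal A_{b'}(L)$ with $g/2\le g_\omega\le3g/2$. Let $\bar{\mathbb P}$ be the law of the experiment when $\omega$ is uniform.

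Let $p_t(y\mid x)$ be the density of the first $t$ measurements given $\beta=x$. Define

$$P_th=\int p_t(\cdot\mid x)h(x)\,dx,\qquad P_\infty h=h,\qquad \langle h,h'\rangle_t=\int\frac{P_th\,P_th'}{P_tg},$$

and put $\varrho(t)=\min(1,t/d^{2/3})$. We need two lemmas.

**Lemma 8.** *For $1\le t\le\infty$ and $v\in\mathbb R^d$, we have $\langle h_v,h_v\rangle_t\le C\varrho(t)^3|v|^2/d$. For Gaussian noise and $2\le t<\infty$, we also have $\langle h_v,h_v\rangle_t\le Ce^{-cd^2/t^3}|v|^2/d$.*

**Lemma 9.** *Suppose that the strategies are rate-optimal on $\mathcal A_{b'}(L)$. There are $\delta,\zeta\in(0,1)$ such that, with $d=\lceil\delta N^{1/(2b'+1)}\rceil$ and $N$ large, the event*

$$\mathcal E=\big\{\#\{k:T_k>\zeta d^{2/3}\}>\zeta N\big\}$$

*satisfies $\bar{\mathbb P}(\mathcal E)\ge1/2$.*

We use this value of $d$, for which $d^{2/3}\asymp J_{b'}$ and $N\eta^2/d\le C$. Constants may now also depend on the constant in the rate-optimality assumption.

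*Proof of (i).* By Lemma 9, the average of $\mathcal C(g_\omega)$ over $\omega$ is at least $\zeta^2d^{2/3}/2$.

*Proof of (ii).* Let $\Gamma=\varepsilon N/\sqrt d$, with $\varepsilon>0$ to be chosen, and let $\mathcal F=\{\sum_k\varrho(T_k)>\Gamma\}$. On $\mathcal E$ this sum is at least $\zeta^2N$. Hence $\bar{\mathbb P}(\mathcal F)\ge1/2$ for large $N$.

Interrupt the study just before enrolling an individual who would bring the sum above $\Gamma$. This is possible because follow-up is prescribed. The event $\mathcal F$ is determined by the seed and the data of the interrupted study.

We enlarge these data without changing the decisions. If $1\le T_k\le d^{2/3}$, reveal $\tilde T_k$ measurements, where $\tilde T_k$ is the least power of two not smaller than $T_k$. If $T_k>d^{2/3}$, also reveal $\beta_k$ and set $\tilde T_k=\infty$. Then $\sum\varrho(\tilde T_k)\le2\Gamma$, the sum being over the individuals observed. The set $\mathcal T$ of possible values of $\tilde T_k$ satisfies $\sum_{t\in\mathcal T}\varrho(t)^2\le C$.

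The likelihood ratio $\mathcal L_\omega$ of the enlarged data, under $g_\omega$ against $g$, is the product of the factors $1+\eta P_{\tilde T_k}h_\omega/P_{\tilde T_k}g$ evaluated at the successive records. Put

$$X(\omega,\omega')=\sum_{t\in\mathcal T}\frac{|\langle h_\omega,h_{\omega'}\rangle_t|}{\varrho(t)}.$$

Under $g$, given the seed and the earlier records, the $k$-th factor of $\mathcal L_\omega\mathcal L_{\omega'}$ has mean

$$1+\eta^2\langle h_\omega,h_{\omega'}\rangle_{\tilde T_k}\le\exp\big(\eta^2\varrho(\tilde T_k)X(\omega,\omega')\big).$$

Dividing each factor by this bound gives a nonnegative supermartingale. Therefore

$$\mathbb E_g[\mathcal L_\omega\mathcal L_{\omega'}]\le\exp\big(2\Gamma\eta^2X(\omega,\omega')\big).$$

Now let $\omega,\omega'$ be independent and uniform. By Lemma 8, the Gram matrix $(\langle\phi_i,\phi_j\rangle_t)_{i,j}$ has operator norm at most $C\varrho(t)^3/d$. Given $\omega'$, the variable $\langle h_\omega,h_{\omega'}\rangle_t$ is thus a Rademacher sum with variance at most $C\varrho(t)^6/d$. The inequalities of Khintchine and Minkowski give $(\mathbb EX^p)^{1/p}\le C\sqrt{p/d}$ for all $p\ge1$.

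Since $\Gamma\eta^2/\sqrt d=\varepsilon N\eta^2/d\le C\varepsilon$, the chi-square divergence of the mixture from the law under $g$ is at most

$$\sum_{p\ge1}\frac{(C\varepsilon\sqrt p)^p}{p!}.$$

For small $\varepsilon$ this is at most $1/4$, and then so is the total variation distance. Hence $\mathbb P_g(\mathcal F)\ge1/4$. On $\mathcal F$ we have $\sum_kT_k\ge d^{2/3}\Gamma$, so

$$\mathcal C(g)\ge\varepsilon d^{1/6}/4\ge cJ_{b_0}^{1/4}.$$

*Proof of (iii).* Let $t=\lfloor c_1d^{2/3}(\log N)^{-1/3}\rfloor$. For small $c_1$, Lemma 8 bounds the Kullback divergence of $P_tg_\omega$ from $P_tg$ by $CN^{-2}$. By Pinsker's inequality, the laws of $(Y_{k,j})_{k\le N,\,j<t}$ under $\bar{\mathbb P}$ and $\mathbb P_g$ are at total variation distance $o(1)$.

In a closed cohort, the event $\{\#\{k:T_k\ge t\}>\zeta N\}$ depends only on these variables and the seed. It contains $\mathcal E$ for large $N$. Its probability under $g$ is therefore at least $1/4$, and $\mathcal C(g)\ge\zeta t/4$. $\square$

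For an arbitrary strategy, the event $\{\max_kT_k\ge t\}$ also depends only on these variables and the seed, and contains $\mathcal E$. This proves the statement on calendar time in Section 4.

### 5.8 Proof of Lemma 8

By (17) and the Cauchy–Schwarz inequality, $h_v^2\le Cg\sum_jv_j^2|\phi_j|$. The same argument applies to the primitive $\Psi_v(x)=d^{-1}\sum_jv_j\Phi(dx-j)$. Hence

$$\int\frac{h_v^2}g\le\frac{C|v|^2}d,\qquad \int\frac{\Psi_v^2}g\le\frac{C|v|^2}{d^3}. \tag{18}$$

Since $(P_th_v)^2\le P_tg\cdot P_t(h_v^2/g)$, we get $\langle h_v,h_v\rangle_t\le C|v|^2/d$.

Under (A3) and for finite $t$, the map $x\mapsto p_t(y\mid x)$ is bounded and absolutely continuous. Its Fisher information is $I_t=I_\epsilon\Delta^2\sum_{j<t}j^2\le Ct^3$. Integration by parts gives $P_th_v=-\int\partial_xp_t\,\Psi_v\,dx$, so

$$(P_th_v)^2\le P_tg\int\frac{(\partial_xp_t)^2}{p_t}\,\frac{\Psi_v^2}g\,dx .$$

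Integrating in $y$ yields $\langle h_v,h_v\rangle_t\le Ct^3|v|^2/d^3$. This proves the first claim.

For Gaussian noise, a sufficient statistic is $\beta$ plus a centered Gaussian error with variance $1/I_t$. Let $\nu$ be the density of this error. Its variance is bounded for $t\ge2$, so $g\star\nu(x)\ge c/(1+x^2)$. On $|u|\ge2d$ we have $|\nu^*|^2+|(\nu^*)'|^2\le Ce^{-d^2/I_t}$. By Plancherel's formula,

$$\langle h_v,h_v\rangle_t=\int\frac{(h_v\star\nu)^2}{g\star\nu}\le C\int\Big(|h_v^*\nu^*|^2+|(h_v^*\nu^*)'|^2\Big)\le Ce^{-d^2/I_t}\int(1+x^2)h_v(x)^2\,dx .$$

The second claim now follows from (18). $\square$

### 5.9 Proof of Lemma 9

Let $\hat\omega_j$ be the sign of $\int(\hat f-g)\phi_j$. By Bessel's inequality, $\|\hat f-g_\omega\|^2$ is at least $\eta^2$ times the proportion of wrong signs. By rate-optimality, the expected proportion is at most $C(2\delta)^{2b'}/c_0^2$ for large $N$. Fix $\delta$ so that this is at most $1/8$.

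Modify the strategy as follows. Just before a measurement that would make $\mathcal E$ occur, it stops and returns independent uniform signs. Its expected proportion $\bar e$ of wrong signs under $\bar{\mathbb P}$ satisfies

$$\bar e\le1/8+\bar{\mathbb P}(\mathcal E)/2. \tag{19}$$

Put $t=\lfloor\zeta d^{2/3}\rfloor$. The modified strategy can be simulated in a more informative experiment. The first $t$ measurements of all individuals are given, and then the slopes of at most $\zeta N$ sequentially chosen individuals are revealed. Later measurements are generated from the revealed slopes.

Let $\omega^j$ be $\omega$ with its $j$-th sign flipped. We bound the Kullback divergence between the laws of this experiment under $\omega$ and $\omega^j$ by the chain rule.

The first $t$ measurements contribute at most

$$8N\eta^2\langle\phi_j,\phi_j\rangle_t\le CN\eta^2\zeta^3/d,$$

by the chi-square bound, the inequality $g_{\omega^j}\ge g/2$ and Lemma 8.

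For the revealed slopes, put $r_j=\log(g_{\omega^j}/g_\omega)$. Then $|r_j|\le\log3$, and $\sum_jr_j^2\le C\eta^2$ everywhere by (17). Given the past, the slope about to be revealed follows its posterior law given its own first $t$ measurements. Call this law $\pi$ under $\omega$. Under $\omega^j$ it is proportional to $e^{r_j}\pi$. The conditional divergence is thus

$$\log\int e^{r_j}d\pi-\int r_j\,d\pi\le\int(e^{r_j}-1-r_j)\,d\pi\le C\int r_j^2\,d\pi .$$

Its sum over $j$ is at most $C\eta^2$, whichever individual was chosen.

The divergence, averaged over $j$, is therefore at most

$$C(\zeta^3+\zeta)N\eta^2/d\le C\zeta\,\delta^{-2b'-1}.$$

Fix $\zeta$ so that this is at most $1/8$. Each sign is misjudged with probability at least half of one minus the corresponding total variation distance, averaged over $\omega$. By the inequalities of Pinsker and Jensen, $\bar e\ge\frac12(1-\frac14)=\frac38$. With (19), this gives $\bar{\mathbb P}(\mathcal E)\ge1/2$. $\square$

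## References

- Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *Proc. 52nd IEEE FOCS*, 363–372.
- Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59**, 472–481.
- Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* **12**, 3204–3231.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.
- Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.* **50**, 698–725.
- Canonne, C., Ron, D. and Servedio, R. (2015). Testing probability distributions using conditional samples. *SIAM J. Comput.* **44**, 540–616.
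- Comte, F. and Samson, A. (2012). Nonparametric estimation of random-effects densities in linear mixed-effects model. *J. Nonparametr. Stat.* **24**, 951–975.
- Dewasurendra, P. (2026). A round hierarchy for testing populations of coins. Preprint, doi:10.5281/zenodo.25687012.
- Dion, C. (2014). New adaptive strategies for nonparametric estimation in linear mixed models. *J. Statist. Plann. Inference* **150**, 30–48.
- Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.
- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.
- Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24**, 659–681.
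- Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
- Liu, Y. (2027). Replication counts for estimating a distribution of means. arXiv:2612.50815.
- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
- Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* **48**, 2347–2380.
- Theil, H. (1950). A rank-invariant method of linear and polynomial regression analysis, I. *Nederl. Akad. Wetensch. Proc.* **53**, 386–392.
- Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS 35*; arXiv:2211.01743.
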